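\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Strong inconsistency of diagonal scaling in factor models: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the diagonal scaling of a $p$-dimensional covariance matrix from $n$ Gaussian observations. For factor models with a fixed number $k\geq 2$ of factors, we prove a phase transition at $n=(p\log p)/16$. Below it, the minimax cosine similarity between the estimated and true scaling vectors tends to zero. Thus every estimator is strongly inconsistent in the worst case, even when $n/p$ diverges. Above it, a corrected scaling equation gives a uniformly consistent estimator, with no condition on the loadings or the positive noise variances. The lower bound also holds for covariance matrices of bandwidth three with unrestricted condition number, so sparsity alone does not restore consistency.
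\end{abstract}

\section{Main results}

Suppose that we observe $n$ independent vectors from $N(0,\Sigma)$, where $\Sigma$ is an unknown positive definite matrix of order $p$. Write $S$ for the average of their outer products. By \cite{MO}, exactly one vector $w=w(\Sigma)$ with positive entries satisfies
\begin{align}
 w\circ\Sigma w=\one, \label{eq:scaling}
\end{align}
where $\circ$ is the entrywise product. This vector gives the weights of the objective general index \cite{Sei16} and, up to normalization, the risk parity portfolio \cite{MRT}.

Sei \cite{Sei18} studied the sample solution $w(S)$ through the cosine similarity $\cos(u,v)=u^\top v/(\|u\|\|v\|)$. For the spike model $\Sigma=I+\Omega\one\one^\top/p$ with $\Omega\geq0$ and $n/p\to\alpha\in[1,\infty)$, his replica calculation predicts that $\cos(w(S),w(\Sigma))$ has a limit strictly between $0$ and $1$. He stressed the contrast with principal component analysis, where the limit is $0$ below a threshold \cite{Paul}, a phenomenon called strong inconsistency. He also found that the picture changed little in simulations with other covariance matrices, and suggested that sparsity might allow consistent estimation, as it does in \cite{JL}.

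We determine how far the absence of strong inconsistency extends. For a class $\mathcal{C}$ of covariance matrices, define the minimax similarity
\[
 \rho_n(\mathcal{C})=\sup_{\tilde w}\inf_{\Sigma\in\mathcal{C}}\E_\Sigma\cos(\tilde w,w(\Sigma))\in[0,1],
\]
where $\tilde w$ ranges over all estimators with values in $\R^p\setminus\{0\}$. The $k$-factor model $\mathcal{F}_k$ consists of the matrices
\begin{align}
 \Sigma=D(I+LL^\top)D,\qquad L\in\R^{p\times k},\quad D\text{ positive diagonal}. \label{eq:factor}
\end{align}
These are spike models with arbitrary units of measurement. Let $\mathcal{F}_k^\circ$ be the subclass of correlation matrices. Limits are taken as $p\to\infty$ with $n=n(p)$.

\begin{theorem}\label{thm:lower}
If $\limsup n/(p\log p)<1/16$, then $\rho_n(\mathcal{F}_2^\circ)\to0$.
\end{theorem}

In particular, for every $\alpha\in[1,\infty)$ there are two-factor correlation matrices along which the angle between $w(S)$ and $w(\Sigma)$ tends to $\pi/2$ in probability. No other estimator avoids this in the worst case. The theorem also covers sequences with $n/p\to\infty$, for which $\Sigma^{-1/2}S\Sigma^{-1/2}\to I$ in operator norm.

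The constant $1/16$ is exact.

\begin{theorem}\label{thm:upper}
Suppose that $\liminf n/(p\log p)>1/16$. There is an estimator $\tilde w$ such that, for every fixed $k$ and $\varepsilon>0$,
\[
 \sup_{\Sigma\in\mathcal{F}_k}\mathrm{P}_\Sigma\bigl(\|\tilde w-w(\Sigma)\|>\varepsilon\|w(\Sigma)\|\bigr)\to0.
\]
Consequently $\rho_n(\mathcal{F}_k)\to1$.
\end{theorem}

The estimator is the fixed point of an explicit contraction, each step of which is a diagonal scaling of $S$ with modified row sums. It uses neither $k$ nor an estimate of the factors, which may be too weak to be detected.

Our last result concerns sparsity. Let $\mathcal{B}_3$ be the class of all positive definite matrices with $\Sigma_{ij}=0$ for $|i-j|>3$.

\begin{theorem}\label{thm:band}
If $\limsup n/(p\log p)<1/16$, then $\rho_n(\mathcal{B}_3)\to0$.
\end{theorem}

Each row here has at most seven non-zero entries, in known positions. Banding \cite{BL} estimates such a matrix with operator-norm error $o_P(\|\Sigma\|)$ as soon as $n/\log p\to\infty$. The matrices in our proof have unequal variances and are badly conditioned.

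The constant has the following informal explanation. When $D=I$, the weights have the form $w_i=\phi(\theta_i)$, where
\[
 \phi(x)=\frac{x+\sqrt{x^2+4}}{2},
\]
and in the hardest case the data reveal $\theta_i$ with noise variance $p/n$. An oscillation of frequency $\omega$ in the distribution of the $\theta_i$ is invisible if $\omega^2p/n>\log p$. It moves $\sum_i\phi(\theta_i)$ by about $pe^{-2\omega}$, because $\phi$ has branch points at $\pm2\mathrm{i}$. A second factor can turn a shift of order $\sqrt p$ into a complete change of the direction of $w$. Both requirements on $\omega$ can be met when $n<(p\log p)/16$.

Besides \cite{Sei18}, the closest work concerns bias reduction for smooth functionals \cite{Kol,LSMDW,CK}. For example, \cite{CK} obtains asymptotic normality for precision matrix functionals when $p\log^2n=o(n)$. These theories rely on bounds for the derivatives of the functional and do not locate a threshold for (\ref{eq:scaling}). We borrow several tools. Indistinguishable product priors for additive functionals appear in \cite{LNS,CL}, and oscillating perturbations are standard in deconvolution \cite{Fan}. Bias removal by truncated Fourier inversion is used in \cite{ZL}. Our Gaussian approximation, with its degrees-of-freedom adjustment, follows the method of \cite{BZ,Bel}. The one-factor version of (\ref{eq:reduced}) below is in \cite{CST}.

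Sections~\ref{sec:lower} and~\ref{sec:upper} prove Theorems~\ref{thm:lower} and~\ref{thm:upper}, and Section~\ref{sec:discussion} lists open problems. The lemmas are proved in Appendix~\ref{app:lemmas}, and Theorem~\ref{thm:band} in Appendix~\ref{app:band}.

\section{Lower bound based on oscillating priors}\label{sec:lower}

Scalar functions act on vectors entrywise. Put $\langle x\rangle=\sqrt{x^2+4}$. We will use
\begin{gather*}
 \phi(x)-\frac1{\phi(x)}=x,\qquad \phi(-x)=\frac1{\phi(x)},\qquad \phi''(x)=\frac{2}{\langle x\rangle^{3}},\\
 \phi'(x)=\frac{\phi(x)^2}{1+\phi(x)^2}=\frac{\phi(x)}{\langle x\rangle}\in[\langle x\rangle^{-2},1].
\end{gather*}

\subsection{The scaling equation in factor space}

We begin with a stability bound that does not involve the condition number.

\begin{lemma}\label{lem:stable}
Let $M$ be positive definite. For each positive vector $b$, there is a unique positive $u$ with $u\circ Mu=b$. If $u'$ corresponds to $b'$ and all entries of $b$ and $b'$ are at least $1/2$, then $\|\log u-\log u'\|\leq2\|b-b'\|$.
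\end{lemma}

Since $w(D\Sigma D)=D^{-1}w(\Sigma)$, consider $\Sigma=I+LL^\top$. With $t=-L^\top w$, equation (\ref{eq:scaling}) gives
\begin{align}
 w=\phi(Lt),\qquad t+L^\top\phi(Lt)=0,\qquad \|w\|^2+\|t\|^2=p. \label{eq:reduced}
\end{align}
Approximate solutions are controlled by a Newton decrement.

\begin{lemma}\label{lem:newton}
For any $t\in\R^k$, put
\[
 \epsilon(t)=t+L^\top\phi(Lt),\qquad H(t)=I+L^\top\diag(\phi'(Lt))L.
\]
If $\nu=\|H(t)^{-1/2}\epsilon(t)\|\leq1/2$, then $\|\log w(I+LL^\top)-\log\phi(Lt)\|\leq3\nu$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\rho_n$ is non-decreasing in $n$, we may take $n=\lfloor cp\log p\rfloor$ with $0<c<1/16$. Fix $\lambda\in(\sqrt c,1/4)$ and put $\omega=\lambda\log p$. For $|\eta|\leq1/2$, let $\pi_\eta$ be the distribution with density
\[
 1+\eta\,(\cos\omega x-e^{-\omega^2/2})
\]
with respect to $N(0,1)$. Write $\bar\phi=\int\phi\,\dd\pi_0$.

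\begin{lemma}\label{lem:prior}
There is an absolute constant $c_0>0$ such that, for large $\omega$,
\[
 \int\phi\,\dd\pi_\eta=\bar\phi-\eta J,\qquad J=J(\omega)\geq c_0\omega^{-2}e^{-2\omega}.
\]
Moreover, $\int x\phi(x)\,\dd\pi_\eta=(1-\eta\omega^2e^{-\omega^2/2})/2$, and
\[
 \chi^2\bigl(\pi_\eta*N(0,\sigma^2)\,\big\|\,\pi_0*N(0,\sigma^2)\bigr)\leq\exp\Bigl(-\frac{\omega^2\sigma^2}{1+\sigma^2}\Bigr).
\]
\end{lemma}

We first choose the directions that the estimator will be unable to tell apart. Fix an integer $K$. Given $B>0$ and an integer $Q$, let $a_1=0,a_2,\ldots,a_N$ be a list whose $l$-th group consists of $Q^l$ copies of $B(1-l)$, for $l=1,\ldots,K$. Define
\[
 h_r=\bigl(\phi(a_i+Br)\bigr)_{i=1}^N,\qquad r=1,\ldots,K.
\]
As $B\to\infty$, the entries of $h_r/B$ in group $l$ tend to $\max(r-l+1,0)$. As $Q\to\infty$, the squared norm of this limit concentrates on group $r$. Hence we can fix $Q$ and then $B$, independently of $p$, so that
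\begin{align}
 \Bigl\|\frac1K\sum_{r=1}^K\frac{h_r}{\|h_r\|}\Bigr\|\leq\frac2{\sqrt K}. \label{eq:orthogonal}
\end{align}

Put $m=\lfloor p/\log^2p\rfloor$, $q=2m+N$ and $T=(p-q-m/2)^{1/2}$. For $\theta\in\R^m$, let $L\in\R^{p\times2}$ have the following rows.
\begin{center}
\begin{tabular}{lll}
type & number & row\\ \hline
output & $N$ & $(a_i/T,\ B\sqrt p)$\\
random & $m$ & $(\theta_j/T,\ 1)$\\
balancing & $m$ & $(0,\ -\bar\phi)$\\
background & $p-q$ & $(-1,\ 0)$
\end{tabular}
\end{center}
Under prior $r\in\{1,\ldots,K\}$, the $\theta_j$ are independent with law $\pi_{\eta_r}$, where
\[
 \eta_r=\frac{B\sqrt p\;\one^\top h_r}{mJ}.
\]
This is admissible for large $p$, since $|\eta_r|\leq p^{2\lambda-1/2+o(1)}\to0$. Prior $0$ is defined by $\eta_0=0$.

\begin{lemma}\label{lem:weights}
Let $t_r=(T,r/\sqrt p)^\top$. Under prior $r\geq1$,
\[
 \|\log w(I+LL^\top)-\log\phi(Lt_r)\|=o_P(1).
\]
The same holds for the supremum over $\beta\geq1$ of the left side when the background rows are replaced by $p-2q$ rows $-\beta(1,0)$ and $q$ rows $-\beta(1,1)$. Both statements remain true if the construction is carried out with $(-a_i,-B)$ in place of $(a_i,B)$.
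\end{lemma}

Let $\ell_i^\top$ be the rows of $L$, and put $\Delta_\theta=\diag((1+\|\ell_i\|^2)^{1/2})$. Our covariance matrix is
\[
 \Sigma_\theta=\Delta_\theta^{-1}(I+LL^\top)\Delta_\theta^{-1}\in\mathcal{F}_2^\circ,
\]
so that $w(\Sigma_\theta)=\Delta_\theta w(I+LL^\top)$. The output part of $\Delta_\theta\phi(Lt_r)$ is $B\sqrt p\,(h_r+o(1))$. The remaining part has squared norm $O_P(m)=o_P(p)$. Therefore, under prior $r\geq1$,
\begin{align}
 \Bigl\|\frac{w(\Sigma_\theta)}{B\sqrt p}-(h_r,0)\Bigr\|=o_P(1). \label{eq:direction}
\end{align}

Let $P_r$ be the law of the sample when $\theta$ is drawn from prior $r$.

\begin{lemma}\label{lem:tv}
Let $1\leq r\leq K$.
\begin{itemize}
\item[(a)] If $\sigma^2=(1+o(1))/(c\log p)$, the total variation distance between the laws of $\theta+N(0,\sigma^2I_m)$ under priors $r$ and $0$ tends to zero.
\item[(b)] The total variation distance between $P_r$ and $P_0$ tends to zero.
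\end{itemize}
\end{lemma}

Bound the infimum over $\Sigma$ by the average over the $K$ priors. By (\ref{eq:direction}), Lemma~\ref{lem:tv} and (\ref{eq:orthogonal}), uniformly over estimators,
\[
 \inf_{\Sigma\in\mathcal{F}_2^\circ}\E_\Sigma\cos(\tilde w,w(\Sigma))
 \leq\E_{P_0}\Bigl[\frac1K\sum_{r=1}^K\cos(\tilde w,(h_r,0))\Bigr]+o(1)
 \leq\frac2{\sqrt K}+o(1).
\]
As $K$ is arbitrary, Theorem~\ref{thm:lower} is proved.

\section{Upper bound based on a corrected scaling equation}\label{sec:upper}

The auxiliary symbols of Section~\ref{sec:lower}.2 are now released. After discarding observations, we may take $n=\lceil cp\log p\rceil$ with $c>1/16$. Put $\delta=p/n$. Fix $\bar s\in(1/c,16)$, and then choose $a<2$ close to $2$ and $\lambda>1/4$ close to $1/4$ so that
\begin{align}
 a\lambda>\frac12,\qquad \frac{\bar s\lambda}{2}<a. \label{eq:constants}
\end{align}
This is where the threshold enters. Put $s_*=\bar s/\log p$. Below, $p$ is large, and all constants and stochastic order symbols are uniform over $\mathcal{F}_k$ for fixed $k$. For vectors, the order symbols refer to the Euclidean norm.

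\subsection{The estimator}

Let $\Lambda=\lambda\log p$. Take an even smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-\Lambda,\Lambda]$, vanishes outside $[-\Lambda-1,\Lambda+1]$, and has derivatives bounded uniformly in $p$. For $0\leq s\leq s_*$, define
\[
 \psi_s(x)=\phi(x)-\frac1{2\pi}\int\chi(\omega)\frac{e^{s\omega^2/2}-1}{\omega^2}\,\widehat{\phi''}(\omega)e^{\mathrm{i}\omega x}\,\dd\omega,
\]
where $\hat f(\omega)=\int f(x)e^{-\mathrm{i}\omega x}\dd x$.

\begin{lemma}\label{lem:psi}
Uniformly in $s$ and $x$, we have $|\psi_s-\phi|\leq C\delta$, $\psi_s=(1+O(\delta))\phi$ and $\psi_s'=(1+O(\delta))\phi'$. For $Z\sim N(0,1)$,
\begin{align}
 |\E\psi_s(x+\sqrt sZ)-\phi(x)|\leq Cp^{-a\lambda}\langle x\rangle^{-3}. \label{eq:bias}
\end{align}
The smooth function $b_s:\R\to\R$ defined by
\begin{align}
 b_s(\log\psi_s(x))=\psi_s(x)\,(\psi_s(x)-x) \label{eq:b}
\end{align}
satisfies $|b_s-1|+|b_s'|+|b_s''|\leq C\delta$ and $|\partial_sb_s|+|\partial_sb_s'|\leq C$.
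\end{lemma}

The function $b_s$ will replace the unit row sums in (\ref{eq:scaling}). Put $\kappa_s=b_s-b_s'$ and
\[
 \hat\mu_i=\frac12\log\frac{n}{(n-p+1)(S^{-1})_{ii}},\qquad
 \df(M,R)=\tr\{M(M+R)^{-1}\}.
\]
On $\mathcal{X}=\R^p\times[1,(1-\delta)^{-1}]\times[0,s_*]$, define $\mathcal{T}(y,\gamma,s)=(\log w^+,\gamma^+,s^+)$ by
\begin{align*}
 \gamma^+&=\Bigl(1-\frac{\df(S,R)}n\Bigr)^{-1},\qquad R=\gamma^{-1}\diag\bigl(e^{-2y_i}\kappa_s(y_i+\hat\mu_i)\bigr),\\
 s^+&=\min\Bigl\{s_*,\ \frac\gamma n\sum_{i=1}^pb_s(y_i+\hat\mu_i)\Bigr\},\\
 w^+\circ Sw^+&=b_{s^+}(y+\hat\mu)/\gamma^+,\qquad w^+>0.
\end{align*}

\begin{lemma}\label{lem:contraction}
The map $\mathcal{T}:\mathcal{X}\to\mathcal{X}$ is $C\delta$-Lipschitz in the norm $\|(y,\gamma,s)\|_*=\|y\|+\sqrt p\,(|\gamma|+|s|)$.
\end{lemma}

Thus $\mathcal{T}$ has a unique fixed point $(\tilde y,\tilde\gamma,\tilde s)$. Our estimator is $\tilde w=\exp\tilde y$.

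\subsection{Proof of Theorem~\ref{thm:upper}}

Replacing $S$ by $DSD$ replaces $\tilde w$ by $D^{-1}\tilde w$. The ratios $\tilde w_i/w_i$ therefore do not depend on $D$ in (\ref{eq:factor}), and we study them for $D=I$. Let $w,t$ be as in (\ref{eq:reduced}), and put $\theta=Lt$ and $H=H(t)$. Write
\[
 S=X^\top X,\qquad X=A+FL^\top,
\]
where $G=(A,F)\in\R^{n\times(p+k)}$ has independent $N(0,1/n)$ entries.

We build an approximate fixed point of $\mathcal{T}$ from the unknown parameters. Define $V_s$ on $(0,\infty)$, up to a constant, by $V_s'(x)=-b_s(\log x)/x$. Then $V_s''(x)=\kappa_s(\log x)/x^2>0$. Given $(\gamma,s)$, let $u$ be the unique positive minimizer of
\[
 \frac\gamma2\|Au-Ft\|^2-\theta^\top u+\sum_iV_s(u_i).
\]
Put
\[
 z=Au-Ft,\quad v=-V_s'(u),\quad \xi=u-v,\quad R_0=\gamma^{-1}\diag(V_s''(u)),
\]
and $\df_0=\df(A^\top A,R_0)$. The stationarity condition and (\ref{eq:b}) give
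\begin{align}
 \gamma A^\top z=\theta+v,\qquad \xi=\theta+u-\gamma A^\top z,\qquad u=\psi_s(\xi). \label{eq:kkt}
\end{align}

\begin{lemma}\label{lem:gauss}
There are non-random $\gamma\in[1,(1-\delta)^{-1}]$ and $s\in[0,s_*]$ with the following properties.
\begin{itemize}
\item[(a)] There is a vector $Z$ of standard normal variables, not necessarily independent, such that
\[
 \E\|\xi-\theta-\sqrt sZ\|^2+\E\|\gamma F^\top z+t\|^2\leq C\delta.
\]
\item[(b)] For non-random Lipschitz functions $f_i$,
\[
 \Var\sum_if_i(\xi_i)\leq C\delta\sum_i\mathrm{Lip}(f_i)^2.
\]
\item[(c)] $\df_0=n(1-1/\gamma)+O_P(\sqrt p)$ and $\gamma^2\|z\|^2=ns+O_P(\sqrt p)$.
\end{itemize}
\end{lemma}

Fix these $\gamma$ and $s$. The error in (a) vanishes even after summation over all coordinates, and the bias in (\ref{eq:bias}) is $o(p^{-1/2})$. Together these facts show that $u$ nearly satisfies the relation $t+L^\top w=0$.

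\begin{lemma}\label{lem:cancel}
The event $\mathcal{E}=\{\max_i|\xi_i-\theta_i|\leq8\}$ has probability tending to one, and $H^{-1/2}(t+L^\top u)=o_P(1)$.
\end{lemma}

This transfers the approximation to the observed matrix $S$.

\begin{lemma}\label{lem:fixed}
$\|\mathcal{T}(\log u,\gamma,s)-(\log u,\gamma,s)\|_*=o_P(1)$.
\end{lemma}

Lemmas~\ref{lem:contraction} and~\ref{lem:fixed} give $\|\log\tilde w-\log u\|=o_P(1)$. On $\mathcal{E}$, Lemma~\ref{lem:psi} and $|(\log\phi)'|\leq1/2$ give $|u_i/w_i-1|\leq C\delta+C|\xi_i-\theta_i|$. Hence, by Lemma~\ref{lem:gauss}(a),
\[
 \max_i\E\bigl[(u_i/w_i-1)^2\,1_{\mathcal{E}}\bigr]\leq C\delta.
\]
It follows that every weighted average of the $(\tilde w_i/w_i-1)^2$ with non-random weights is $o_P(1)$, uniformly in the weights. For any $D$, the squared relative error in Theorem~\ref{thm:upper} is such an average. This proves the theorem.

\section{Discussion}\label{sec:discussion}

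For a fixed number $k\geq2$ of factors, the minimax similarity jumps from $0$ to $1$ at $n=(p\log p)/16$. So diagonal scaling has a threshold for strong inconsistency, and it lies beyond every proportional limit. The statement is asymptotic. The ratio $(\log p)/16$ exceeds one only when $p>e^{16}$, and we make no claim about moderate dimensions.

Several questions are not settled here. Theorem~\ref{thm:lower} applies to every class containing $\mathcal{F}_2^\circ$, but Theorem~\ref{thm:upper} uses the factor structure. We do not know whether $1/16$ is also the exact constant for $\mathcal{B}_3$ or for unrestricted $\Sigma$. Our lower bound uses two factors and says nothing about $k=1$. It would also be useful to describe the critical window, and to find how the sample size needed for banded matrices depends on their condition number.

\appendix
\section*{Appendix}

\section{Proof of lemmas}\label{app:lemmas}

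\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The equation is the stationarity condition of $u^\top Mu/2-\sum_ib_i\log u_i$. This function is strictly convex and has compact sublevel sets in the open orthant, which gives existence and uniqueness. With $d=\log u-\log u'$,
\begin{align*}
 0&\leq(u-u')^\top M(u-u')=\sum_i\{b_i(1-e^{-d_i})+b_i'(1-e^{d_i})\}\\
 &=(b-b')^\top d-\sum_i\{b_i(e^{-d_i}-1+d_i)+b_i'(e^{d_i}-1-d_i)\}.
\end{align*}
The last sum is at least $\sum_i(\cosh d_i-1)\geq\|d\|^2/2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Put $u=\phi(Lt)$, $h=H(t)^{-1}\epsilon(t)$ and $d_i=u_i(Lh)_i/(1+u_i^2)$. Then $\|d\|^2\leq h^\top H(t)h=\nu^2$. The vector
\[
 u'=u\circ(\one-d)=u-\phi'(Lt)\circ Lh
\]
is positive and satisfies $L^\top u'=h-t$. Since $u-Lt=1/u$, we get $(I+LL^\top)u'=(\one+d)/u$. Thus $u'\circ(I+LL^\top)u'=\one-d\circ d$. By Lemma~\ref{lem:stable}, $\log u'$ is within $2\nu^2\leq\nu$ of $\log w(I+LL^\top)$. Finally, $\|\log u'-\log u\|\leq2\nu$.
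\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $Z\sim N(0,1)$ and $g(x)=\cos\omega x-e^{-\omega^2/2}$. The function $g$ is even and $\E g(Z)=0$. Hence $J=-\E[g(Z)\sqrt{Z^2+4}]/2$. The identity
\[
 \sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-xy})x^{-3/2}\,\dd x
\]
and a Gaussian integral give
\[
 J=\frac1{4\sqrt\pi}\int_0^\infty\frac{e^{-4x}\bigl(e^{-\omega^2/(2+4x)}-e^{-\omega^2/2}\bigr)}{x^{3/2}(1+2x)^{1/2}}\,\dd x.
\]
The integrand is non-negative. For large $\omega$, it is at least a constant times $\omega^{-2}e^{-2\omega}$ on $[\omega/4,\omega/4+1]$. This proves the first assertion.

By symmetry, $\int x\phi(x)\,\dd\pi_\eta=\frac12\int x^2\,\dd\pi_\eta$. The second assertion follows from $\E[Z^2g(Z)]=-\omega^2e^{-\omega^2/2}$.

For the third, let $Y$ be $Z$ plus independent $N(0,\sigma^2)$ noise. The likelihood ratio is $1+\eta\E[g(Z)\mid Y]$. Given $Y$, the variable $Z$ is normal with variance $v=\sigma^2/(1+\sigma^2)$. So $|\E[g(Z)\mid Y]|\leq2e^{-\omega^2v/2}$, and the bound follows from $|\eta|\leq1/2$.
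\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We apply Lemma~\ref{lem:newton} at $t_r$, treating all versions together. The $\theta_j$ have uniformly bounded moments and $\phi$ is $1$-Lipschitz. Since $m/\sqrt p\leq\sqrt m$, Lemma~\ref{lem:prior} and Chebyshev's inequality give
\begin{align*}
 \sum_j\phi(\theta_j+r/\sqrt p)&=m\bar\phi-m\eta_rJ+O_P(\sqrt m),\\
 \sum_j\theta_j\phi(\theta_j+r/\sqrt p)&=m/2+O_P(\sqrt m).
\end{align*}
These sums do not involve $\beta$. Also $\phi(-x)=1/x+O(x^{-3})$ as $x\to\infty$. Hence, uniformly in $\beta\geq1$,
\[
 \beta T\phi(-\beta x)=1+O(1/p)\qquad\text{for }x\in\{T,\ T+r/\sqrt p\}.
\]
The two coordinates of $\epsilon(t_r)$ therefore satisfy
\begin{align*}
 T\epsilon_1&=T^2+m/2-(p-q)+O_P(\sqrt m)=O_P(\sqrt m),\\
 \epsilon_2&=B\sqrt p\,\one^\top h_r+(m\bar\phi-m\eta_rJ)-m\bar\phi+O(q/\sqrt p)+O_P(\sqrt m)=O_P(\sqrt m),
\end{align*}
by the definitions of $T$ and $\eta_r$. The first output row is $(0,B\sqrt p)$, so $H(t_r)\succeq\diag(1,B^2p\,\phi'(Br))$. Thus $\nu=O_P(\sqrt{m/p})=o_P(1)$. The sign of $B$ was not used.
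\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
(a) By Lemma~\ref{lem:prior}, the $\chi^2$ divergence of the product laws is at most $(1+p^{-\lambda^2/c+o(1)})^m-1$. This tends to zero because $\lambda^2>c$.

(b) Write an observation as $\Delta_\theta^{-1}(Lf+\varepsilon)$, where $f\in\R^2$ and $\varepsilon\in\R^p$ are independent standard normal vectors. We reveal $f$ as well, which can only increase total variation distances.

First replace $\Delta_\theta$ by $\Delta_0$, its value at $\theta=0$. This multiplies the $j$-th random coordinate by $(1+\theta_j^2/(2T^2))^{1/2}$ and leaves the other types unchanged. The coordinates are independent and normal given $f$. So when $\max_j|\theta_j|\leq T$, the Kullback--Leibler divergence between the two sample laws is at most
\[
 Cn\sum_j\theta_j^4/T^4=O_P(nm/p^2)=o_P(1).
\]
By Pinsker's inequality and bounded convergence, the replacement changes each mixture law by $o(1)$ in total variation.

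After the replacement, condition on the factor scores, and let $f_1\in\R^n$ be the scores of the first factor. Regression on $f_1$, after the known contribution of the second factor is subtracted, gives a sufficient statistic with law $\theta+N(0,\sigma^2I_m)$. Here $\sigma^2=T^2/\|f_1\|^2=(1+o_P(1))/(c\log p)$. Now (a) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
For a multiplier $g$, let $\mathcal{M}[g]$ be the inverse Fourier transform of $g\,\widehat{\phi''}$. The function $\phi''$ is holomorphic in $|\mathrm{Im}\,x|<2$. By a contour shift, $\cosh(a\omega)\widehat{\phi''}(\omega)$ is the Fourier transform of
\[
 \tfrac12\{\phi''(x+\mathrm{i}a)+\phi''(x-\mathrm{i}a)\}=O(\langle x\rangle^{-3}).
\]
So $\mathcal{M}[g]$ is the convolution of this function with the inverse transform of $g(\omega)/\cosh(a\omega)$. Convolution preserves the decay $\langle x\rangle^{-3}$. Integrating by parts three times, we obtain
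\begin{align}
 |\mathcal{M}[g](x)|\leq C\langle x\rangle^{-3}\sum_{l=0}^3\int\Bigl|\frac{\dd^l}{\dd\omega^l}\frac{g(\omega)}{\cosh(a\omega)}\Bigr|\,\dd\omega. \label{eq:multiplier}
\end{align}

Put $r_s=\psi_s-\phi$. Then $\partial_x^j\partial_sr_s=-\frac12\mathcal{M}[(\mathrm{i}\omega)^j\chi e^{s\omega^2/2}]$. By (\ref{eq:constants}), there is a fixed $a'<a$ with $s\omega^2/2\leq a'|\omega|$ on the support of $\chi$. Hence (\ref{eq:multiplier}) and $r_0=0$ give
\begin{align}
 |\partial_x^j\partial_sr_s|\leq C\langle x\rangle^{-3},\qquad |\partial_x^jr_s|\leq C\delta\langle x\rangle^{-3}\qquad(j=0,1,2). \label{eq:r}
\end{align}
As $\phi\geq\langle x\rangle^{-1}$ and $\phi'\geq\langle x\rangle^{-2}$, the first assertions follow. In particular, $\psi_s$ is an increasing diffeomorphism from $\R$ onto $(0,\infty)$, so $b_s$ is well defined and smooth.

The heat equation gives $\E\phi(x+\sqrt sZ)-\phi(x)=\mathcal{M}[(1-e^{-s\omega^2/2})/\omega^2](x)$. Therefore
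\[
 \E\psi_s(x+\sqrt sZ)-\phi(x)=\mathcal{M}\bigl[(1-\chi)(1-e^{-s\omega^2/2})/\omega^2\bigr](x).
\]
This multiplier and its first three derivatives are bounded and vanish on $[-\Lambda,\Lambda]$. Since $e^{-a\Lambda}=p^{-a\lambda}$, (\ref{eq:multiplier}) yields (\ref{eq:bias}).

Finally, use the coordinate $\tau=\log\phi(x)$, for which $\partial_\tau=\langle x\rangle\partial_x$ and $\langle x\rangle=2\cosh\tau$. With $y=\log\psi_s(x)$,
\[
 y-\tau=\log(1+r_se^{-\tau}),\qquad b_s(y)-1=2r_s\cosh\tau+r_s^2.
\]
By (\ref{eq:r}), both right sides and their first two $\tau$-derivatives are $O(\delta)$, and the $s$-derivatives of these functions are $O(1)$. The bounds on $b_s$ follow from the chain rule.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $M$ be positive definite, let $R$ be positive diagonal, and put $Y=R^{1/2}(M+R)^{-1}R^{1/2}$. Then $0\preceq Y\preceq I$ and
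\begin{align}
 \df(M,R)=p-\tr Y\in[0,p],\qquad \Bigl|\frac{\partial\df(M,R)}{\partial\log R_{ii}}\Bigr|=(Y-Y^2)_{ii}\leq1. \label{eq:df}
\end{align}
In particular, $\mathcal{T}$ maps $\mathcal{X}$ into itself.

Take two inputs at distance $d$. By Lemma~\ref{lem:psi}, the vectors $(\log R_{ii})_i$ and $\gamma b_s(y+\hat\mu)$ change by at most $Cd$ in Euclidean norm, hence by at most $C\sqrt p\,d$ in $\ell_1$ norm. So $\sqrt p\,\gamma^+$ and $\sqrt p\,s^+$ change by at most $C\delta d$. Since $|b_s'|\leq C\delta$ and $|\partial_sb_s|\leq C$, the vector $b_{s^+}(y+\hat\mu)/\gamma^+$ also changes by at most $C\delta d$. Lemma~\ref{lem:stable} gives the same bound for $\log w^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We use three known facts. First, with $p'=p+k$, the singular values of $G$ satisfy
\begin{align*}
 \mathrm{P}\bigl(\|G\|>1+\sqrt{p'/n}+x\bigr)&\leq e^{-nx^2/2}&&(x>0),\\
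 \mathrm{P}\Bigl(\frac1{\sigma_{\min}(G)}>\frac{enx}{n-p'+1}\Bigr)&\leq x^{-(n-p')}&&(x\geq1);
\end{align*}
see \cite[Section 10]{HMT}. Thus $\E\|G\|^2\leq1+o(1)$, and each moment of $\Gamma=1+\|G\|+1/\sigma_{\min}(G)$ is bounded for large $p$. Write $O_*(x)$ for a quantity bounded by $C\Gamma^Cx$.

Second, for a standard normal vector $g$, the Gaussian Poincar\'e inequalities state that $\Var f(g)\leq\E\|\nabla f\|^2$ and $\E|f-\E f|^4\leq C\E\|\nabla f\|^4$.

Third, by \cite[Theorem 2.1]{BZ}, a vector field $f$ in the Gaussian Sobolev space $W^{1,2}$ satisfies
\begin{align}
 \E(g^\top f(g)-\operatorname{div}f(g))^2\leq\E\|f\|^2+\E\|\nabla f\|_{\mathrm F}^2. \label{eq:stein}
\end{align}
The functions below are locally Lipschitz where $G$ has full rank. The complement is an algebraic set of codimension at least two, which almost every coordinate line avoids. So the moment bounds that we derive also give the required Sobolev regularity.

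\smallskip
\emph{Step 1: size and derivatives.} Let $(\gamma,s)$ be arbitrary for now. Put $\bar u=(u,-t)$, so that $z=G\bar u$ and $\|\bar u\|\leq\Gamma\|z\|$. Entrywise, $\theta\leq w$ and $u>0$, so $\theta^\top u\leq\sqrt p\|u\|$. Multiplying the first equation of (\ref{eq:kkt}) by $u^\top$ gives
\[
 \gamma z^\top(z+Ft)\leq\sqrt p\,\|u\|+2p.
\]
Since $\|t\|\leq\sqrt p$, both $\|z\|$ and $\|\bar u\|$ are $O_*(\sqrt p)$.

Put $U=(A^\top A+R_0)^{-1}$ and $P=I-AUA^\top$. Then $\|U\|\leq\Gamma^2$, $0\preceq P\preceq I$ and $\tr P=n-\df_0$. Implicit differentiation of (\ref{eq:kkt}) gives
\begin{align}
 \dd u=-U\{(\dd A)^\top z+A^\top(\dd G)\bar u\},\qquad \dd z=P(\dd G)\bar u-AU(\dd A)^\top z. \label{eq:derivative}
\end{align}
Hence $\|\dd u\|$, $\|\dd z\|$ and $\|\dd\xi\|$ are $O_*(\sqrt p)\|\dd G\|_{\mathrm F}$. Each $\log(R_0)_{ii}$ is a $C$-Lipschitz function of $\xi_i$, by Lemma~\ref{lem:psi}. With (\ref{eq:df}), this gives
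\[
 |\dd\df_0|\leq2|\tr(UA^\top P\,\dd A)|+C\sqrt p\,\|\dd\xi\|=O_*(p)\|\dd G\|_{\mathrm F}.
\]
The entries of $G$ have variance $1/n$. The Poincar\'e inequalities now give (b), together with
\begin{align}
 \Var\|z\|\leq C\delta,\qquad \E(\df_0-\E\df_0)^4\leq C(p\delta)^2. \label{eq:concentration}
\end{align}

\emph{Step 2: Gaussian approximation.} Let $g_j/\sqrt n$ be the $j$-th column of $G$. By (\ref{eq:derivative}), the Jacobian of $z$ with respect to $g_j$ is
\[
 \nabla_jz=n^{-1/2}(\bar u_jP-AUe_jz^\top),
\]
where $e_j\in\R^p$ is the $j$-th unit vector, read as $0$ for $j>p$. Consequently
\[
 \sum_j\E\|\nabla_jz\|_{\mathrm F}^2\leq Cp,\qquad
 \frac{\tr\nabla_jz}{\sqrt n}=\Bigl(1-\frac{\df_0}n\Bigr)\bar u_j-\frac{e_j^\top UA^\top z}{n}.
\]
Let $z^{(j)}$ be the conditional mean of $z$ given all columns except the $j$-th. The Poincar\'e inequality gives $\sum_j\E\|z-z^{(j)}\|^2\leq Cp$. Applying (\ref{eq:stein}) conditionally to $z-z^{(j)}$, we get
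\[
 \sum_j\E\bigl(g_j^\top z-g_j^\top z^{(j)}-\tr\nabla_jz\bigr)^2\leq Cp.
\]
We can write $g_j^\top z^{(j)}=-\|z^{(j)}\|\bar Z_j$, where $\bar Z_j$ is standard normal and independent of $z^{(j)}$. With $\zeta=\E\|z\|$,
\[
 \sum_j\E(\|z^{(j)}\|-\zeta)^2\leq2\sum_j\E\|z-z^{(j)}\|^2+2p'\Var\|z\|\leq Cp.
\]
Combine these estimates, divide by $n$, and use (\ref{eq:concentration}) to replace $\df_0$ by its mean. The result is
\begin{align}
 \E\Bigl\|G^\top z-\Bigl(1-\frac{\E\df_0}n\Bigr)\bar u+\frac{\zeta}{\sqrt n}\bar Z\Bigr\|^2\leq C\delta. \label{eq:representation}
\end{align}

\emph{Step 3: choice of $(\gamma,s)$.} The map
\[
 (\gamma,s)\mapsto\bigl((1-\E\df_0/n)^{-1},\ \min\{s_*,\gamma^2\zeta^2/n\}\bigr)
\]
sends $[1,(1-\delta)^{-1}]\times[0,s_*]$ into itself. It is continuous by the implicit function theorem and dominated convergence. Choose a fixed point by Brouwer's theorem. Then (\ref{eq:kkt}), (\ref{eq:representation}) and $\zeta^2\leq Cp$ give (a) with $\gamma\zeta/\sqrt n$ in place of $\sqrt s$, where $Z$ consists of the first $p$ entries of $\bar Z$.

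In particular, $\E\|\xi-\theta\|^2\leq Cp\delta$, so $\E\|u-w\|^2\leq Cp\delta$ by Lemma~\ref{lem:psi}. Using $\|w\|^2+\|t\|^2=p$, we obtain
\[
 \zeta\leq\E\bigl[\|G\|(\sqrt p+\|u-w\|)\bigr]\leq(1+o(1))\sqrt p.
\]
Since $\bar s>1/c$, this gives $\gamma^2\zeta^2/n\leq(1+o(1))\delta<s_*$. Thus $s=\gamma^2\zeta^2/n$, and (a) holds as stated. Part (c) follows from (\ref{eq:concentration}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
As $s\leq16/\log p$, we have $\mathrm{P}(\sqrt s|Z_i|>7)\leq2p^{-49/32}$. A union bound and Lemma~\ref{lem:gauss}(a) give $\mathrm{P}(\mathcal{E})\to1$.

Let $[x]_i$ be the point of $[\theta_i-8,\theta_i+8]$ nearest to $x$, and put
\[
 f_i(x)=\frac{\psi_s([x]_i)-\phi(\theta_i)}{\sqrt{\phi'(\theta_i)}}.
\]
Since $0<\phi''/\phi'\leq1$, we have $0<\psi_s'(\theta_i+x)\leq2e^{|x|}\phi'(\theta_i)$. Hence $\mathrm{Lip}(f_i)\leq C$. Removing the truncation changes $\E f_i(\theta_i+\sqrt sZ_i)$ by at most
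\[
 2\E\bigl[e^{\sqrt s|Z_i|}1_{\{\sqrt s|Z_i|>8\}}\bigr]\leq C\,\mathrm{P}(\sqrt s|Z_i|>8)^{1/2}\leq C/p.
\]
With (\ref{eq:bias}), this gives $|\E f_i(\theta_i+\sqrt sZ_i)|\leq C(p^{-a\lambda}+p^{-1})$.

Let $h$ be one of the $k$ columns of $H^{-1/2}$, and put $c_i=(Lh)_i\sqrt{\phi'(\theta_i)}$. Then $\sum_ic_i^2\leq h^\top Hh=1$. By Lemma~\ref{lem:gauss}, the sum $\sum_ic_if_i(\xi_i)$ has variance at most $C\delta$, and its mean has absolute value at most
\[
 C\sqrt\delta+C\sqrt p\,(p^{-a\lambda}+p^{-1})=o(1).
\]
On $\mathcal{E}$, the sum equals $h^\top L^\top(u-w)=h^\top(t+L^\top u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Put $y=\log u$, $\epsilon=t+L^\top u$ and $\epsilon'=t+\gamma F^\top z$. By Lemmas~\ref{lem:gauss} and~\ref{lem:cancel}, both $H^{-1/2}\epsilon$ and $\epsilon'$ are $o_P(1)$.

\smallskip
\emph{The estimated scales.} The distribution of a diagonal entry of an inverse Wishart matrix gives
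\[
 2\hat\mu_i=-\log(\Sigma^{-1})_{ii}+\log\frac{Q_i}{n-p+1},\qquad Q_i\sim\chi^2_{n-p+1}.
\]
The last term has second moment $O(1/n)$. The numbers $1-(\Sigma^{-1})_{ii}$ lie in $[0,1)$ and sum to at most $k$. Hence $\sum_i\min(1,\hat\mu_i^2)=O_P(1)$. The functions $b_s$ and $\kappa_s$ are $C\delta$-Lipschitz and within $C\delta$ of $1$. Therefore
\begin{align}
 \|b_s(y+\hat\mu)-b_s(y)\|+\|\log\kappa_s(y+\hat\mu)-\log\kappa_s(y)\|=O_P(\delta). \label{eq:scales}
\end{align}

\emph{The coordinate $\gamma$.} The matrix $S-A^\top A=LF^\top X+A^\top FL^\top$ has rank at most $2k$. So the matrices $Y$ in (\ref{eq:df}) for $(S,R)$ and $(A^\top A,R)$ differ by a matrix of rank at most $2k$ and norm at most one. By (\ref{eq:df}) and (\ref{eq:scales}),
\[
 |\df(S,R)-\df_0|\leq2k+O_P(\delta\sqrt p).
\]
Lemma~\ref{lem:gauss}(c) now gives $\sqrt p\,|\gamma^+-\gamma|=O_P(\delta)$.

\smallskip
\emph{The coordinate $s$.} From (\ref{eq:kkt}),
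\[
 \sum_ib_s(y_i)=u^\top v=\gamma\|z\|^2+t^\top(\epsilon'-\epsilon).
\]
Also $\theta_i^2\phi'(\theta_i)=(w_i^2-1)^2/(1+w_i^2)\leq1+w_i^2$, so $t^\top Ht\leq2p$. Thus $t^\top(\epsilon'-\epsilon)=o_P(\sqrt p)$. Lemma~\ref{lem:gauss}(c) and (\ref{eq:scales}) give $\sqrt p\,|s^+-s|=O_P(\delta)$.

\smallskip
\emph{The coordinate $y$.} The last two estimates and (\ref{eq:scales}) show that
\begin{align}
 \gamma\,w^+\circ Sw^+=b_s(y)+o_P(1). \label{eq:wplus}
\end{align}
We construct a vector near $u$ with the same property. Since $Xu=z+F\epsilon$ and $\gamma X^\top z=v+L\epsilon'$,
\[
 \gamma Su-v=L\epsilon'+\gamma X^\top F\epsilon.
\]
Let $W=\diag(w)$, $h=H^{-1}\epsilon$ and $f=W^{-1}(\phi'(\theta)\circ Lh)$. Then
\[
 \epsilon=h+L^\top Wf,\qquad \|h\|^2+\|f\|^2+\|Wf\|^2=\epsilon^\top H^{-1}\epsilon=o_P(1).
\]
Hence $F\epsilon=XWf+Fh-AWf$. The vector $g_0=G(G^\top G)^{-1}(0,\epsilon')$ is $o_P(1)$ and satisfies $X^\top g_0=L\epsilon'$. Together these give
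\[
 \gamma Su-v=\gamma SWf+\gamma X^\top g,\qquad g=g_0/\gamma+Fh-AWf=o_P(1).
\]
Put $M=\gamma WSW$ and $d=(I+M)^{-1}W(\gamma Su-v)$. The matrices $(I+M)^{-1}M$ and $\sqrt\gamma\,(I+M)^{-1}WX^\top$ have norm at most one. So $\|d\|\leq\|f\|+\sqrt\gamma\|g\|=o_P(1)$.

The vector $u'=u-Wd$ satisfies $\gamma Su'=v+W^{-1}d$, and therefore
\[
 \gamma u_i'(Su')_i=\Bigl(1-\frac{w_i}{u_i}d_i\Bigr)\Bigl(b_s(y_i)+\frac{u_i}{w_i}d_i\Bigr).
\]
On $\mathcal{E}$, all ratios $u_i/w_i$ lie between two positive constants. Thus $u'$ is positive with probability tending to one, $\log u'-y=o_P(1)$, and $\gamma u'\circ Su'=b_s(y)+o_P(1)$. Comparing with (\ref{eq:wplus}) by Lemma~\ref{lem:stable}, we conclude that $\log w^+-y=o_P(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:band}}\label{app:band}

We return to the notation of Section~\ref{sec:lower}. Keep the vectors $h_r$ in (\ref{eq:orthogonal}), but build the rows and the priors from $(-a_i,-B)$. Let $\ell_1^\top,\ldots,\ell_q^\top$ be the output, random and balancing rows. The idea is to carry the two factors along the band by two chains of nearly equal weights.

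Label the $p$ weights, in order, as
\[
 y_1,z_1,v_1,\ \ldots,\ y_q,z_q,v_q,\ y_{q+1},\ldots,y_{p-2q},
\]
and put $\tau_j=(y_j,z_j-y_j)^\top$ for $j\leq q$. For $M\geq1$, let $\Sigma_{\theta,M}$ be the matrix of the quadratic form
\begin{align*}
 \mathcal{Q}_M={}&\|\tau_1\|^2+\sum_{j=1}^q(v_j+\ell_j^\top\tau_j)^2\\
 &+M^2\sum_{j<p-2q}(y_{j+1}-y_j)^2+M^2\sum_{j<q}(z_{j+1}-z_j)^2.
\end{align*}
It is positive definite and belongs to $\mathcal{B}_3$. We first fix $p$ and let $M\to\infty$.

\smallskip
\emph{The limiting weights.} The vector $w(\Sigma_{\theta,M})$ minimizes $\mathcal{Q}_M/2$ minus the sum of the logarithms of the weights. The minimum is bounded above independently of $M$, so the minimizers stay in a compact sublevel set of the objective for $M=1$. Every limit point has all $y_j$ equal and all $z_j$ equal, and minimizes the objective under these constraints. By strict convexity there is only one such point.

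Write $\tau$ for the common value of the $\tau_j$ at this point, and put $e=(1,0)^\top$ and $e'=(1,1)^\top$. The stationarity conditions are
\[
 \frac1{v_j}=\phi(\ell_j^\top\tau),\qquad
 \tau+\sum_{j=1}^q\ell_j\phi(\ell_j^\top\tau)-(p-2q)\frac{e}{e^\top\tau}-q\frac{e'}{e'^\top\tau}=0.
\]
Let $L_\beta$ be the loading matrix with the modified background rows of Lemma~\ref{lem:weights}. For $x>0$, we have $\beta\phi(-\beta x)\to1/x$ as $\beta\to\infty$. Hence $\tau+L_\beta^\top\phi(L_\beta\tau)\to0$. By Lemma~\ref{lem:newton} and $H(\tau)\succeq I$, the $j$-th entry of $w(I+L_\beta L_\beta^\top)$ tends to $1/v_j$ for each $j\leq q$.

Lemma~\ref{lem:weights} is uniform in $\beta$. So under prior $r\geq1$, as $p\to\infty$,
\begin{align}
 v_i=\frac{1+o_P(1)}{\phi(-a_i-Br)}=(h_r)_i+o_P(1),\qquad i=1,\ldots,N. \label{eq:bandweights}
\end{align}

\emph{The limiting experiment.} Change variables from the weights to $(v,\tau_1,d)$, where $d$ lists the differences $M(y_{j+1}-y_j)$ and $M(z_{j+1}-z_j)$. This linear map is invertible and does not depend on $\theta$, so we may apply its inverse transpose to the observations. The transformed covariance is the matrix of $\mathcal{Q}_M$ in the new variables. As $M\to\infty$, this form tends to
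\[
 \|\tau_1\|^2+\sum_{j=1}^q(v_j+\ell_j^\top\tau_1)^2+\|d\|^2.
\]
The limit is the positive definite covariance of $(\varepsilon,\ f+\sum_j\varepsilon_j\ell_j,\ g)$, where $\varepsilon,f,g$ are independent standard normal vectors. By dominated convergence, the mixture laws of the transformed sample converge in total variation.

In the limiting experiment, condition on the $n$ copies of $\varepsilon$. The parameter $\theta$ then enters only through
\[
 E\theta/T+N(0,I_n),
\]
where the $n\times m$ standard Gaussian matrix $E$ holds the entries of $\varepsilon$ that belong to the random rows. This observation can be generated from $\theta+N(0,\sigma^2I_m)$ with $\sigma=T/\|E\|$. Indeed, multiply by $E/T$ and add independent normal noise with covariance $I-EE^\top/\|E\|^2$.

Since $m=o(n)$, we have $\|E\|^2=(1+o_P(1))n$, and so $\sigma^2=(1+o_P(1))/(c\log p)$. By Lemma~\ref{lem:tv}(a), the limiting mixture laws under priors $r$ and $0$ are within $o(1)$ in total variation.

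\smallskip
\emph{Conclusion.} Choose a non-random $M=M(p)$ so large that this total variation bound and (\ref{eq:bandweights}) hold for $\Sigma_{\theta,M}$ under all $K$ priors. Next multiply all observed coordinates other than the $N$ outputs by a common non-random constant. This preserves the bandwidth and the total variation distances, and it divides the corresponding weights by that constant. Take the constant, depending on $p$, so large that those weights have norm $o_P(1)$ under each prior.

Under prior $r$, the scaling vector is now within $o_P(1)$ of $h_r$ padded with zeros. The averaging argument at the end of Section~\ref{sec:lower} gives $\limsup\rho_n(\mathcal{B}_3)\leq2/\sqrt K$. Letting $K\to\infty$ proves the theorem. \qed

\end{document}
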